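# Rules-First Classifiers: Soft Rules and the Price of Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A rules-first classifier consults $k$ single-feature rules and, if none applies, a linear classifier of norm $B$. Cohen, Daniely, Globerson and Elidan showed that $\tilde O((k+B^2)/\epsilon)$ examples suffice to learn one, and that $\tilde O((kB+B^2)/\epsilon)$ suffice in polynomial time. We strengthen the second result in two ways. First, we extend it to soft rules. When each label may be wrong with probability up to $\eta$, an efficient online algorithm reaches error $\eta+\epsilon$ from $\tilde O((kB+B^2)(\eta+\epsilon)/\epsilon^2)$ examples. Second, we prove polynomial lower bounds that hold even without noise. For the $\ell_1$ version, the bipartite planted clique conjecture implies that no efficient learner can replace $kB$ by $kB^{1-\alpha}$, for any $\alpha>0$. For statistical query algorithms this holds unconditionally, and in the $\ell_2$ version they cannot replace $kB$ by $kB^a$ with $a<2/5$.

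## 1 Introduction

Many prediction tasks mix obvious cases with subtle ones. A mail filter should reject a message from a blacklisted sender at once, and weigh the remaining evidence only when no such rule applies. Cohen et al. (2019) formalized this as learning a *rules-first classifier*, with $k$ rules followed by a linear classifier of norm at most $B$. They showed that the sample complexity is $\tilde\Theta((k+B^2)/\epsilon)$. Their main algorithmic result (Theorem 3 there) is that a boosted greedy algorithm learns in polynomial time from $\tilde O((kB+B^2)/\epsilon)$ examples.

That theorem leaves two questions. The first concerns noise. The greedy algorithm discards a rule after a single counterexample, and the authors pose the extension to soft rules as an open problem. We solve it for Massart noise, with the same dependence on $k$ and $B$.

The second question is whether the term $kB$ is necessary. Cohen et al. argue that lowering it to $kB^{1-\alpha}$ would improve on known algorithms for noisy halfspaces. Under a complexity assumption, however, their argument supports only a subpolynomial overhead, $2^{\log^{1-\alpha}B}$. We prove that the overhead is polynomial, for statistical query algorithms in both of their norms and, under a planted clique assumption, for all efficient algorithms in $\ell_1$. In $\ell_1$ we obtain the exact exponent, which is $1$.

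We do not lower the polynomial dependence of the noiseless upper bound. In $\ell_2$, our results leave the best exponent of $B$ between $2/5$ and $1$.

## 2 Preliminaries

The $j$th feature of $\mathbf x$ is $\mathbf x(j)$, and $\mathbf e_i$ is a standard basis vector. We treat two norms, $p\in\{1,2\}$. Weight vectors satisfy $\|\mathbf w\|_p\le B$, where $B\ge1$. Examples lie in the Euclidean unit ball of $\mathbb R^d$ if $p=2$, and in $[-1,1]^d$ if $p=1$. The notation $\tilde O$ hides logarithmic factors, including powers of $\log d$.

**Learners.** A learner receives the parameters of the problem and i.i.d. examples, and must reach the required error with probability $2/3$. It is *efficient* if it runs in time $\mathrm{poly}(d,B,1/\epsilon)$. It may output any efficiently evaluable classifier.

**Statistical Queries.** A query is a $[0,1]$-valued function $\varphi$ of a labeled example. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(n)$ returns any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. The parameter $n$ plays the role of the sample size (Feldman et al., 2017).

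**Standard Facts.** Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following.

**(F1)** Let $\psi_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. For unit vectors $\mathbf u,\mathbf v$ and standard Gaussian $\mathbf g$,
$$\mathbb E\,\psi_j(\langle \mathbf u,\mathbf g\rangle)\psi_l(\langle \mathbf v,\mathbf g\rangle)=\mathbf 1[j=l]\,\langle \mathbf u,\mathbf v\rangle^j.$$
For $Z\sim N(0,1)$ we have $\mathbb E\,\psi_j(\sqrt{1-\sigma^2}\,t+\sigma Z)=(1-\sigma^2)^{j/2}\psi_j(t)$. Mehler's formula gives, for $0\le r<1$,
$$\sum_{j\ge0}r^j\psi_j(t)^2\le(1-r^2)^{-1/2}e^{rt^2}.\tag{1}$$

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

**(F3)** A sum of $\Delta$ independent, centered $M\times M$ matrices of operator norm at most $1$ has norm above $t$ with probability at most $2Me^{-t^2/(8\Delta)}$ (Tropp, 2012).

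**(F4)** Suppose an event concerning $(U,V)$ has probability at most $q$ under the product of the marginals. By data processing, its true probability is at most $(I(U;V)+\ln2)/\ln(1/q)$.

## 3 The Rules-First Learning Problem with Soft Rules

We allow rules for both labels, and we allow every label to be noisy.

**Definition 1.** Let $0\le\eta<1/2$. A distribution $\mathcal D$ is *$(k,B,\eta)$-realizable* if there are sets $\mathcal K^+,\mathcal K^-\subseteq[d]$ of total size at most $k$, a vector $\mathbf w^*$ with $\|\mathbf w^*\|_p\le B$, and a $\pm1$-valued function $c$ such that every $\mathbf x$ in the support satisfies the following.

1. For each sign $b$, if $\mathbf x(j)>0$ for some $j\in\mathcal K^b$, then $c(\mathbf x)=b$.
2. If no rule applies, then $c(\mathbf x)\langle \mathbf w^*,\mathbf x\rangle\ge1$.
3. The flip probability $\eta(\mathbf x)=\Pr(y\ne c(\mathbf x)\mid \mathbf x)$ is at most $\eta$.

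The *$(k,B)$-realizable* distributions of Cohen et al. are the case $\eta=0$, $\mathcal K^-=\emptyset$. All of our lower bounds apply to that case. Table 1 summarizes the results.

| Result | Norm | Rules | Sample complexity |
|---|---|---|---|
| ERM, inefficient (Cohen et al.) | $\ell_1,\ell_2$ | perfect | $\tilde O((k+B^2)/\epsilon)$ |
| Greedy (Cohen et al.) | $\ell_1,\ell_2$ | perfect | $\tilde O((kB+B^2)/\epsilon)$ |
| Theorem 1, efficient | $\ell_1,\ell_2$ | soft | $\tilde O((kB+B^2)(\eta+\epsilon)/\epsilon^2)$ |
| Theorem 2, statistical queries | $\ell_2$ | perfect | $\ge k^{5/7}B^{6/7-o(1)}$ |
| Theorem 2, statistical queries | $\ell_1$ | perfect | $\ge k^{4/5}B^{6/5-o(1)}$ |
| Theorem 3, all efficient learners (conditional) | $\ell_1$ | perfect or soft | $\ge k^{2/3}B^{4/3-o(1)}/(\epsilon(1-2\eta))$ |

*Table 1: Upper and lower bounds. The ranges of $k$ appear in the theorems.*

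Both lower bounds use a tagging device of Cohen et al. Give each point of a finite labeled set a private coordinate, its *tag*, which is positive on that point and zero on the others. Suppose a vector of norm at most $B$ has margin $1$ on all the points except at most $k$ positive ones. Taking the tags of the exceptions as rules shows that every distribution on the set is $(k,B)$-realizable. The exceptions must all be positive, because such rules cannot repair a negative example.

## 4 Efficient Algorithms

We first give the algorithm for soft rules, and then study how far its sample complexity can be reduced.

### 4.1 An Efficient Online Algorithm

Define
$$F(\mathbf z)=\tfrac12\|\mathbf z\|_2^2,\qquad R=B^2/2\qquad(p=2),$$
$$F(\mathbf z)=B^2\ln\Big(\tfrac1d\sum_j\cosh\big(\mathbf z(j)/B\big)\Big),\qquad R=B^2\ln(2d)\qquad(p=1).$$
The algorithm keeps a linear classifier $\nabla F(\mathbf z)$ and a weight for each candidate rule. When the active rules of one sign have total weight at least $1$, the rules alone decide and only their weights are updated. This separation keeps the second-order term of every update bounded, even though the true rules need weight about $B$.

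> **SoftRule**, with step size $\lambda\le1$.
>
> Initialize $\mathbf z=0$ and $v_j^+=v_j^-=(B+1)k/d$ for $j\in[d]$.
>
> On an example $(\mathbf x,y)$, let $J=\{j:\mathbf x(j)>0\}$ and $V^\pm=\sum_{j\in J}v_j^\pm$. After predicting $\hat y$, set $\xi=\eta-\mathbf 1[\hat y\ne y]$.
>
> 1. If $V=\max(V^+,V^-)\ge1$, predict a sign $\hat y$ attaining the maximum. Put $\theta=\lambda\xi/V$, and multiply $v_j^{\hat y}$ by $e^\theta$ for $j\in J$.
> 2. Otherwise let $f=\langle\nabla F(\mathbf z),\mathbf x\rangle+V^+-V^-$ and predict $\hat y=\mathrm{sign}(f)$. Put $\theta=\lambda\xi\hat y/(1+|f|)$. Add $\theta\mathbf x$ to $\mathbf z$, and multiply $v_j^\pm$ by $e^{\pm\theta}$ for $j\in J$.
>
> Ties are broken in favor of $+1$.

**Theorem 1.** *Let $1\le k\le d$ and $\Gamma=R+k(B+1)(2+\ln(d/k))$. SoftRule, followed by validation, efficiently learns every $(k,B,\eta)$-realizable distribution to error $\eta+\epsilon$ from*
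$$O\Big(\big(\Gamma+\log\tfrac1\epsilon\big)\,\frac{\eta+\epsilon}{\epsilon^2}\Big)$$
*examples. If $\eta=0$, it makes at most $12\Gamma$ mistakes on any sequence of examples from the support.*

The proof uses a potential. Let $\mathbf a^\pm$ be $B+1$ times the indicator vector of $\mathcal K^\pm$, and set
$$\Phi=F(\mathbf z)-\langle\mathbf w^*,\mathbf z\rangle+R+\sum_{b=\pm}\sum_{j}\Big(a_j^b\ln\frac{a_j^b}{v_j^b}-a_j^b+v_j^b\Big).$$
Each term of the double sum is nonnegative. So is $F(\mathbf z)-\langle\mathbf w^*,\mathbf z\rangle+R$. For $p=2$ this follows by completing the square, and for $p=1$ from $F(\mathbf z)\ge B\|\mathbf z\|_\infty-R$. Thus $\Phi\ge0$ always, and initially $\Phi\le\Gamma$.

**Lemma 1.** *In any state, and for any $\mathbf x$ in the support, the change $\Delta\Phi$ in one step satisfies*
$$\mathbb E[\Delta\Phi\mid\mathbf x]\le\lambda\,\mathbb E[\xi\mid\mathbf x]+3\lambda^2\,\mathbb E[\xi^2\mid\mathbf x].$$

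*Proof.* Put $A^\pm=\sum_{j\in J}a_j^\pm$. For $|\theta|\le1$, multiplying the weights $v_j^b$, $j\in J$, by $e^\theta$ changes $\Phi$ by
$$(e^\theta-1)V^b-\theta A^b\le\theta(V^b-A^b)+\theta^2V^b.$$
Also, $F(\mathbf z+\theta\mathbf x)\le F(\mathbf z)+\theta\langle\nabla F(\mathbf z),\mathbf x\rangle+\theta^2/2$. For $p=1$ this holds because the second derivative of $F$ along $\mathbf x$ is the variance of a random variable with values $\pm\mathbf x(j)$.

We claim that
$$\Delta\Phi\le\lambda\xi\rho+3\lambda^2\xi^2,\tag{2}$$
where $\rho$ does not depend on $y$, with $\rho\le1$ if $\hat y=c(\mathbf x)$ and $\rho\ge1$ otherwise.

In case 1, since $V\ge1$, inequality (2) holds with $\rho=1-A^{\hat y}/V\le1$. If $\hat y\ne c(\mathbf x)$, no true rule of sign $\hat y$ applies, and so $\rho=1$.

In case 2, put $f^*=\langle\mathbf w^*,\mathbf x\rangle+A^+-A^-$. Definition 1 and $|\langle\mathbf w^*,\mathbf x\rangle|\le B$ give $c(\mathbf x)f^*\ge1$. Since $V^\pm<1$, we have $\Delta\Phi\le\theta(f-f^*)+3\theta^2$. Hence (2) holds with
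$$\rho=\frac{|f|-\hat yf^*}{1+|f|},$$
which has the required properties.

Finally, if $\hat y=c(\mathbf x)$ then $\mathbb E[\xi\mid\mathbf x]=\eta-\eta(\mathbf x)\ge0$. Otherwise $\mathbb E[\xi\mid\mathbf x]=\eta+\eta(\mathbf x)-1\le0$. In both cases $\rho\,\mathbb E[\xi\mid\mathbf x]\le\mathbb E[\xi\mid\mathbf x]$. ∎

*Proof of Theorem 1.* Take $\lambda=\epsilon/(6(\epsilon+4\eta))$. Suppose the current predictor has error $\eta+t$ with $t>\epsilon/2$. Then $\mathbb E\xi=-t$ and $\mathbb E\xi^2\le t+2\eta\le t(1+4\eta/\epsilon)$. By Lemma 1, $\Phi$ decreases in expectation by at least $\lambda t/2\ge\lambda\epsilon/4$.

Since $0\le\Phi$ and initially $\Phi\le\Gamma$, the expected number of steps before the error is first at most $\eta+\epsilon/2$ is at most $4\Gamma/(\lambda\epsilon)$. By Markov's inequality, with probability $5/6$ this happens within $T=\lceil24\Gamma/(\lambda\epsilon)\rceil$ steps.

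Return the best of these $T+1$ predictors on $O((\eta+\epsilon)\epsilon^{-2}\log T)$ fresh examples. By Chernoff's inequality, with probability $5/6$ the good predictor has empirical error below $\eta+3\epsilon/4$, while every predictor with error above $\eta+\epsilon$ exceeds that value. This proves the sample bound.

If $\eta=0$, then $\lambda=1/6$. A correct prediction changes nothing, and by Lemma 1 a mistake lowers $\Phi$ by at least $1/12$. ∎

### 4.2 Limitations of Statistical Query Algorithms

We now show that the statistically optimal rate is out of reach of statistical query algorithms, in both norms and with perfect rules.

**Theorem 2.** *Fix $\nu$ and $\zeta>0$. For a large integer $B$, let $k=\lceil B^\nu\rceil$, $d=B^6$, and*
$$n=\begin{cases}k^{5/7}B^{6/7-\zeta}&\text{if }p=2,\ 1<\nu<3,\\ k^{4/5}B^{6/5-\zeta}&\text{if }p=1,\ 1<\nu<6.\end{cases}$$
*Every algorithm that learns $(k,B)$-realizable distributions to error $1/4$ using $\mathrm{VSTAT}(n)$ makes $\exp(B^{\Omega(1)})$ queries.*

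Taking $\nu=2-a$ makes $kB^a+B^2=O(B^2)$. The theorem therefore rules out polynomially many queries with $n=\tilde O(kB^a+B^2)$, for every $0\le a<2/5$ in $\ell_2$ and every $0\le a<1$ in $\ell_1$.

The idea is to give the two classes the same mean and variance along a hidden direction. Rare outliers balance these moments, and all of them lie on the negative side of the separator. Thus only positive examples need rules.

**Parameters.** Set
$$q=B^{-(6-2\nu)/7},\qquad s=\lfloor B\sqrt q/9\rfloor\qquad(p=2),$$
$$q=B^{-(6-\nu)/5},\qquad s=\lfloor qB^2/(100\ln^2B)\rfloor\qquad(p=1),$$
and let $M=\lfloor qs^3\rfloor$. In both cases $q\to0$, $qs=B^{\Omega(1)}$ and $9qM\le k$. Moreover $M=B^{(5\nu+6)/7-o(1)}$ for $p=2$, and $M=B^{(4\nu+6)/5-o(1)}$ for $p=1$.

We can therefore fix $\beta\in(0,1/4)$ so small that $s^{\beta-1}\le q$ and $n\le Ms^{-4\beta}$. Increasing $n$ only helps the algorithm, so assume $n=Ms^{-4\beta}$.

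**The Hidden Direction.** Draw a unit vector $\mathbf u\in\mathbb R^{s^2}$. For $p=2$, its entries are independent and uniform in $\{\pm1/s\}$. For $p=1$, split the coordinates into $s$ blocks of size $s$, and put $1/\sqrt s$ in one random position of each block and $0$ elsewhere.

For independent copies $\mathbf u,\mathbf v$, the variable $s\langle\mathbf u,\mathbf v\rangle$ is a normalized sum of signs when $p=2$, and is $\mathrm{Bin}(s,1/s)$ when $p=1$. Hence
$$\mathbb E\,e^{s|\langle\mathbf u,\mathbf v\rangle|}\le\max\{2e^{1/2},e^{e-1}\}<6.\tag{3}$$

**The Examples.** Put $q_-=q$, $q_+=9q$ and $a_y=\sqrt{q_y/(1-q_y)}$. Let $T_y$ equal $a_y$ with probability $1-q_y$, and $-1/a_y$ otherwise. We call the second outcome *rare*. Then $\mathbb ET_y=0$, $\mathbb ET_y^2=1$ and $T_y^2\le1/q$.

Under the law $P_{\mathbf u}$, the label $y$ is uniform. The vector $\mathbf g\in\mathbb R^{s^2}$ has an independent standard Gaussian component orthogonal to $\mathbf u$, and
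$$\langle\mathbf u,\mathbf g\rangle=\sqrt{1-s^{-2}}\;T_y+Z/s,\qquad Z\sim N(0,1).$$
Under the reference law $P_0$, the vector $\mathbf g$ is standard Gaussian and independent of the uniform label.

Draw $M$ independent pairs $(\mathbf g_i,y_i)$ from $P_{\mathbf u}$, and define
$$\mathbf x_i=\tfrac12\Big(\frac{\mathbf g_i}{2s},\,1,\,\mathbf e_i\Big)\quad(p=2),\qquad\quad\mathbf x_i=\Big(\frac{\mathbf g_i}{2\ln s},\,1,\,\mathbf e_i\Big)\quad(p=1).$$
Pad with zeros to dimension $d$, and replace any point outside the domain by $0$. Let $\mathcal D$ be uniform on these $M$ labeled points.

**Lemma 2.** *With probability $1-o(1)$, the distribution $\mathcal D$ is $(k,B)$-realizable.*

*Proof.* Recall that $1/q\le s$. By Gaussian tail bounds, with probability $1-o(1)$ all the examples satisfy $|Z|\le\ln s$, $\|\mathbf g_i\|_2\le2s$ and $\|\mathbf g_i\|_\infty\le2\ln s$. In particular, all the points lie in the domain. By Chernoff's inequality, with probability $1-o(1)$ there are at most $9qM\le k$ rare positive examples.

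Since $\ln s/s=o(\sqrt q)$, every negative example has $\langle\mathbf u,\mathbf g_i\rangle\le1.5\sqrt q$. Every positive example that is not rare has $\langle\mathbf u,\mathbf g_i\rangle\ge2.5\sqrt q$. So the function $2\langle\mathbf u,\mathbf g_i\rangle/\sqrt q-4$ has margin $1$ on all of these examples. It equals $\langle\mathbf w,\mathbf x_i\rangle$ for
$$\mathbf w=(8s\,\mathbf u/\sqrt q,\,-8,\,0)\quad(p=2),\qquad\quad\mathbf w=(4\ln s\cdot\mathbf u/\sqrt q,\,-4,\,0)\quad(p=1).$$
The respective norms are at most $9s/\sqrt q\le B$ and $5\ln s\sqrt{s/q}\le B$. The tags of the rare positive examples serve as rules. ∎

Let $L_{\mathbf u}=dP_{\mathbf u}/dP_0$ and $\chi(\mathbf u,\mathbf v)=\mathbb E_{P_0}(L_{\mathbf u}-1)(L_{\mathbf v}-1)$.

**Lemma 3.** *Let $r=|\langle\mathbf u,\mathbf v\rangle|$. Then $|\chi(\mathbf u,\mathbf v)|\le se^{r/q}$. If $r\le q$, then $|\chi(\mathbf u,\mathbf v)|=O(r^3/q)$.*

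*Proof.* Put $t_{y,j}=\mathbb E\psi_j(T_y)$, so that $t_{y,1}=t_{y,2}=0$. By (F1),
$$\chi(\mathbf u,\mathbf v)=\frac12\sum_{y=\pm1}\sum_{j\ge3}t_{y,j}^2\,\big((1-s^{-2})\langle\mathbf u,\mathbf v\rangle\big)^j.$$
The first bound follows from $t_{y,j}^2\le\mathbb E\psi_j(T_y)^2$, $T_y^2\le1/q$ and (1).

For the second, use $t_{y,j}^2\le2\psi_j(a_y)^2+162q^2\psi_j(1/a_y)^2$. When $r\le q$,
$$\sum_{j\ge3}r^jt_{y,j}^2\le2(2r)^3\sum_j2^{-j}\psi_j(a_y)^2+162q^2\Big(\frac rq\Big)^3\sum_jq^j\psi_j(1/a_y)^2.$$
Both sums on the right are $O(1)$ by (1). ∎

We view a query as a function of $(\mathbf g,i,y)$. Write $P_0\varphi$ and $P_{\mathbf u}\varphi$ for its means when the tag $i$ is independent and uniform in $[M]$.

**Lemma 4.** *For each fixed query $\varphi$, the value $P_0\varphi$ is a valid $\mathrm{VSTAT}(n)$ answer for $\mathcal D$, except with probability $3e^{-s^\beta/5}$.*

*Proof.* Replacing $\varphi$ by $1-\varphi$ if needed, assume $\mu=P_0\varphi\le1/2$.

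Let $\mathcal U$ be any set of directions of probability at least $e^{-s^\beta/5}$. Split according to whether $r\le s^{\beta-1}$. Lemma 3, inequality (3) and $1/q\le s/2$ give
$$\mathbb E[\chi(\mathbf u,\mathbf v)\mid\mathbf u,\mathbf v\in\mathcal U]\le O(s^{3\beta-3}/q)+e^{2s^\beta/5}\cdot6s\,e^{-s^\beta/2}=O(s^{-\beta}/n).$$
By Cauchy–Schwarz and $P_0(\varphi^2)\le\mu$,
$$\big(\mathbb E[P_{\mathbf u}\varphi-\mu\mid\mathbf u\in\mathcal U]\big)^2=O(s^{-\beta}\mu/n).$$
Apply this to the set of directions with a large positive deviation, and to the set with a large negative one. It follows that $|P_{\mathbf u}\varphi-\mu|\le s^{-\beta/4}\sqrt{\mu/n}$, except with probability $2e^{-s^\beta/5}$.

Fix such a $\mathbf u$, so that $P_{\mathbf u}\varphi\le2\mu+1/n$. The mean $\mu'$ of $\varphi$ under $\mathcal D$ is an average of $M$ independent $[0,1]$-valued variables, and its expectation is $P_{\mathbf u}\varphi$. By Bernstein's inequality, except with probability $2e^{-s^\beta}$,
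$$|\mu'-P_{\mathbf u}\varphi|=O\Big(\sqrt{s^\beta P_{\mathbf u}\varphi/M}+s^\beta/M\Big).$$
Since $s^\beta/M=s^{-3\beta}/n$, we obtain $|\mu'-\mu|=o(\sqrt{\mu/n}+1/n)$, uniformly in $\varphi$.

If $\mu\le1/n$, this difference is below $1/n$. Otherwise $\mu'=(1+o(1))\mu$, and the difference is below $\sqrt{\mu'(1-\mu')/n}$. ∎

*Proof of Theorem 2.* Suppose the algorithm makes at most $e^{s^\beta/6}$ queries. Fix its coins and answer each query $\varphi$ by $P_0\varphi$. This determines the queries and the output $h$ independently of $\mathcal D$. Add the query $\mathbf 1[h(\mathbf x)\ne y]$, whose mean under $P_0$ is $1/2$.

By Lemmas 2 and 4, with probability $1-o(1)$ the distribution $\mathcal D$ is realizable, all the answers are valid, and $h$ has error $1/2-o(1)$. Averaging over the coins gives a fixed realizable distribution on which the algorithm fails with probability $1-o(1)$. ∎

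### 4.3 Hardness

For $\ell_1$, we can remove the restriction on the algorithm. We use the following special case of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption (BPC).** Fix $\beta>0$ and let $K\le M^{1/2-\beta}$. No randomized polynomial-time test distinguishes the following cases with error probability $o(1)$.

- *Null:* $Y$ is a uniformly random $M\times M^{12}$ sign matrix.
- *Planted:* in addition, uniformly random sets $T$ of $K$ rows and $S$ of $M^4$ columns are chosen, and $Y$ is set to $+1$ on $T\times S$.

**Theorem 3.** *Assume BPC and let $p=1$. Fix $1<\nu<4$ and $\zeta>0$, and put $k=\lceil B^\nu\rceil$ and $d=B^{50}$. Let $\epsilon,\eta$ be efficiently computable functions of $B$ with $B^{-O(1)}\le\epsilon\le(1-2\eta)/4$. No efficient learner can, for all large $B$, learn $(k,B,\eta)$-realizable distributions to error $\eta+\epsilon$ from*
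$$m\le\frac{k^{2/3}B^{4/3-\zeta}}{\epsilon(1-2\eta)}$$
*examples. This holds even when $\mathcal K^-=\emptyset$.*

**Corollary 1.** *Assume BPC and let $p=1$. For every $\alpha>0$, no efficient learner for $(k,B)$-realizable distributions has sample complexity $\tilde O((kB^{1-\alpha}+B^2)/\epsilon)$.*

*Proof.* We may assume $\alpha\le1$. Take $\nu=1+\alpha$, $\zeta=\alpha/3$, $\eta=0$ and $\epsilon=1/4$. The learner would use $\tilde O(B^2)$ examples, while Theorem 3 rules out $B^{2+\alpha/3}$. ∎

Theorem 3 also locates the point where efficiency starts to cost examples. For $k\le B$, Theorem 1 attains the statistical rate for perfect rules up to logarithms. For $k=B^\nu$ with $1<\nu<4$, every efficient learner loses a polynomial factor. The dependence on $\epsilon$ in Theorems 1 and 3 agrees both at $\eta=0$ and at $1-2\eta=4\epsilon$.

*Proof of Theorem 3.* We turn a learner into a test. The reduction mixes the rows of $Y$ through a centered sparse matrix. In the planted case, this gives most rows a small positive shift on $S$, balanced by negative shifts in at most $k$ rows.

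**Parameters.** We may assume that $\zeta$ is small enough that $b=(2\nu+4)/3-\zeta/2$ exceeds $\nu$. Given $M$, set
$$B=\lceil M^{1/b}\rceil,\qquad k=\lceil B^\nu\rceil,\qquad K=\Big\lceil\frac{M^2\ln^5M}{kB^2}\Big\rceil,\qquad\Delta=\lfloor k/K\rfloor.$$
Since $(\nu+2)/b>3/2$, we have $K\le M^{1/2-\beta}$ for some fixed $\beta>0$. For large $M$ we also have $K\le\sqrt M\le k\le M\le B^4$, and so $k/2\le K\Delta\le k$. The learner's sample size satisfies
$$m\,\epsilon(1-2\eta)=O(MB^{-\zeta/2}).\tag{4}$$

**The Reduction.** Let $A$ be the sum of $\Delta$ independent, uniformly random $M\times M$ permutation matrices, and put
$$H=\frac{(\Delta/M)\mathbf 1\mathbf 1^\top-A}{\sqrt\Delta\,\ln M}.$$
By (F3), $\|H\|\le1$ with probability $1-o(1)$. If this fails, answer "null".

Let $Z$ and $G'$ be independent standard Gaussian matrices of the same shape as $Y$. Put $G_{ij}=Y_{ij}|Z_{ij}|$ and
$$X=HG+(I-HH^\top)^{1/2}G'.$$
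Draw independent uniform labels $y_1,\dots,y_M$. Let $\mathbf g_i$ be the $i$th row of $X$ if $y_i=1$, and a fresh standard Gaussian vector otherwise. Define
$$\mathbf x_i=\big(\mathbf g_i/(2\ln M),\,1,\,\mathbf e_i\big),$$
clipped to $[-1,1]$ and padded to dimension $d$. Add the point $\mathbf x_0=(0,1,0)$ with label $y_0=-1$.

Let $\omega=4\epsilon/(1-2\eta)\le1$. The distribution $\mathcal D$ picks $(\mathbf x_i,y_i)$ for a uniform $i\in[M]$ with probability $\omega$, and picks $(\mathbf x_0,y_0)$ otherwise. It then flips the label with probability $\eta$.

Run the learner $\lceil\ln M\rceil$ times on independent samples from $\mathcal D$, stopping each run at its time bound. Answer "planted" if some output misclassifies at most a quarter of $(\mathbf x_1,y_1),\dots,(\mathbf x_M,y_M)$.

**The Null Case.** Here $G$ is a standard Gaussian matrix, and hence so is $X$. The points $\mathbf x_i$ are therefore independent of the labels. Condition on the points.

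A noisy copy of a label carries at most $\mathrm{KL}(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(1/2))\le(1-2\eta)^2$ nats, and the flips are independent. By (4), the mutual information between $(y_i)_{i\in[M]}$ and the output of one run is at most
$$m\omega(1-2\eta)^2=O(MB^{-\zeta/2}).$$
A classifier independent of the labels passes the test with probability at most $e^{-M/8}$. By (F4), each run passes with probability $O(B^{-\zeta/2}+1/M)$. The test thus answers "null" with probability $1-o(1)$.

**The Planted Case.** Let $n_i=\sum_{l\in T}A_{il}$. Since $\sum_in_i=K\Delta\le k$, at most $k$ of these integers are nonzero. Each $n_i$ is binomial with mean $K\Delta/M\le1$, so $\max_in_i\le\ln M$ with probability $1-o(1)$.

Condition on $T$, $S$ and such an $A$ with $\|H\|\le1$. The entries of $G$ are independent, half-normal on $T\times S$ and standard normal elsewhere. Thus $\mathbb EX_{ij}=0$ for $j\notin S$, and for $j\in S$,
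$$\mathbb EX_{ij}=\sqrt{\frac2\pi}\;\frac{K\Delta/M-n_i}{\sqrt\Delta\,\ln M}\in[-1,1].$$
When $n_i=0$, this mean equals
$$\gamma=\sqrt{\frac2\pi}\;\frac{K\sqrt\Delta}{M\ln M}\ \ge\ \frac{\ln^{3/2}M}{\sqrt\pi\,B}\ \ge\ \frac1M.$$
The first inequality uses $K\Delta\ge k/2$ and the definition of $K$.

Every row of the block matrix $\big[H,\ (I-HH^\top)^{1/2}\big]$ has norm $1$. So each $X_{ij}$ is a $1$-Lipschitz function of independent standard Gaussians. Different columns use different Gaussians, so the average of a row over $S$ is $M^{-2}$-Lipschitz.

Let $\bar g_i$ be the average of $\mathbf g_i$ over $S$. By (F2), the following hold with probability $1-o(1)$:

- no coordinate is clipped;
- $\bar g_i\le\gamma/5$ whenever $y_i=-1$;
- $\bar g_i\ge4\gamma/5$ whenever $y_i=1$ and $n_i=0$.

Let $\mathbf w^*$ have weight $8\ln M/(\gamma|S|)$ on each coordinate of $S$, weight $-2$ on the constant coordinate, and weight $0$ elsewhere. Then $\langle\mathbf w^*,\mathbf x_i\rangle=4\bar g_i/\gamma-2$ for $i\in[M]$, and $\langle\mathbf w^*,\mathbf x_0\rangle=-2$. Hence $\mathbf w^*$ has margin at least $6/5$ on every point except at most $k$ positive ones. Its norm is
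$$\|\mathbf w^*\|_1=8\ln M/\gamma+2=O\big(B/\sqrt{\ln M}\big)\le B.$$
With the tags of the exceptions as rules, $\mathcal D$ is $(k,B,\eta)$-realizable.

So with probability $1-o(1)$ some run has error at most $\eta+\epsilon$. A classifier that misclassifies a fraction $t$ of the $M$ points has error at least $\eta+(1-2\eta)\omega t=\eta+4\epsilon t$. That run therefore has $t\le1/4$, and the test answers "planted".

The test runs in time $\mathrm{poly}(M)$. Finite precision is harmless: rounding the features to multiples of $M^{-2}$ keeps the margin above $1$, and the rounded features can be sampled to within negligible total variation distance. This contradicts BPC. ∎

## 5 Related Work

The model, the greedy bound and the use of private coordinates as rules are due to Cohen et al. (2019). Their evidence of hardness compares with the noise tolerance achieved by Birnbaum and Shalev-Shwartz (2012), and their conditional subpolynomial bound relies on Daniely (2016). That route asks for hardness at every polynomial sample size. We need hardness only at one particular sample size, which is what makes polynomial gaps accessible.

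Without rules, margin halfspaces with Massart noise can be learned from $\tilde O(B^2/\epsilon^2)$ examples (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). The normalization by $1+|f|$ in SoftRule and the sign argument that ends Lemma 1 come from the Perspectron of Chandrasekaran et al. The multiplicative updates and the entropy potential follow Littlestone (1988) and Kivinen and Warmuth (1997). Applying the margin bounds directly does not give Theorem 1, since a linear representation of a rules-first classifier may need squared norm $\Omega(kB^2)$ (Cohen et al., Lemma 2). Our addition is the two-case update that reduces this to $kB$.

Theorem 2 uses the correlation method of Feldman et al. (2017) and the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). Low-degree lower bounds are known for the related unsupervised problems of finding a planted sparse vector (Mao and Wein, 2021) or an imbalanced cluster (Eppert et al., 2025). We pair two imbalanced distributions to obtain a margin with one-sided exceptions.

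The mixing step in Theorem 3 adapts the dense Bernoulli rotations that Brennan and Bresler (2020) use to produce imbalanced sparse Gaussian mixtures. A distribution-free learner does not need an exactly Gaussian planted case, which permits a short reduction. Turning an improper learner into a test against random labels follows Daniely, Linial and Shalev-Shwartz (2013).

## 6 Summary

We extended the efficient learning guarantee for rules-first classifiers to soft rules of both signs, keeping the dependence $kB+B^2$. We also proved polynomial gaps between statistical and efficient sample complexity. In $\ell_1$, the exponent of $B$ in the term $kB$ is optimal, for all efficient learners under BPC and unconditionally for statistical query algorithms. In $\ell_2$, statistical query algorithms need an exponent of at least $2/5$.

Two questions remain open. One is the exact exponent in $\ell_2$. The other is the full dependence on $k$ when $k$ is much larger than $B$, since our $\ell_1$ upper and lower bounds meet only as $k$ approaches $B$.
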